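\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\rms}[1]{[\![#1]\!]}

\title{SpiderBoost and Momentum:\\ Short Proofs from One Strongly Convex Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Ji, Zhou, Liang and Tarokh proved that proximal SpiderBoost, run with the constant stepsize $1/(2L)$, finds an $\epsilon$-stationary point of a nonconvex composite objective with $\cO(n+\sqrt n\,\epsilon^{-2})$ stochastic gradients, or $\cO(\epsilon^{-3})$ in the online setting. We give a short proof of this theorem for the same algorithm and parameters. The proof compares three points on the strongly convex model that defines the proximal step. This puts the true generalized gradient directly into the descent inequality, so the variance is summed once and no conversion between stationarity measures is needed. The constant in the finite-sum iteration bound drops from $40$ to $4$. The same inequality, together with one telescoping sum, also proves their momentum theorem and avoids an incorrect identity in its original proof.
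\end{abstract}

\section{Introduction}

The problem studied in this paper is
\begin{align}
\min_{x\in\R^d}\ \Psi(x):=f(x)+h(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x), \tag{Q}
\end{align}
with smooth, possibly nonconvex losses $f_i$ and a convex, possibly nonsmooth regularizer $h$. Cost is measured in component gradients (stochastic first-order oracle, or SFO, calls) and proximal mappings (PO calls). Building on SARAH \cite{sarah} and SPIDER \cite{spider}, Wang et al.\ \cite{wang} showed that a recursive gradient estimator with stepsize $1/(2L)$ reaches an $\epsilon$-stationary point in $\cO(n+\sqrt n\,\epsilon^{-2})$ SFO calls. Their main result is the composite statement \cite[Theorem 2]{wang}, which contains the smooth one \cite[Theorem 1]{wang}. They also give a momentum version \cite[Theorem 3]{wang} and an online version \cite[Theorem 6]{wang}. We prove all four.

A short proof is already known when $h=0$ \cite{nguyen,page}. It expands $\inner{\nabla f(x)}{v}$ by polarization, which works because the step is a multiple of the gradient estimate $v$. Two features of the full result have led to longer arguments.

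The first is the regularizer, which makes the step nonlinear in $v$. The proof in \cite{wang} therefore has two stages. It first bounds a noisy version of the generalized gradient, and then converts this into a bound on the true one. Each stage needs its own proximal inequality from \cite{glz} and its own summation of the variance.
\begin{itemize}
\item \emph{We remove the second stage. The noisy step minimizes a linear perturbation of the model that the exact step minimizes. One chain of inequalities for this model (Lemma~\ref{lem:step}) gives descent in the true generalized gradient, with the constants of the smooth case. Adding the standard variance bound finishes the proof.}
\end{itemize}

The second is momentum. The proofs in \cite{wang,zhou} unroll the momentum recursion with product weights $\Gamma_k$ and substitute the result into the variance bound. This produces triple sums that take several pages to estimate.
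\begin{itemize}
\item \emph{We do not unroll the recursion. A telescoping inequality (Lemma~\ref{lem:gap}) shows that momentum only enlarges the bound on the gradient error by a factor of three. The descent inequality used without momentum then applies again.}
\end{itemize}

Table~\ref{tab} summarizes the comparison. The gain concerns the composite and momentum theorems. For $h=0$ our proof reduces to the known short one, and we claim no simplification of that special case.

\begin{table}[t]
\centering\small
\caption{Comparison of the ingredients of the proofs.}\label{tab}
\vspace{2mm}
\begin{tabular}{lllcl}\toprule
Setting & Proof & Descent measured by & Variance sums & Other ingredients\\\midrule
$h=0$ & \cite{nguyen} & true gradient & 1 & polarization\\\midrule
Composite & \cite{wang} & noisy $G_\eta$ & 2 & two proximal inequalities\\
 & This work & true $G_\eta$ & 1 & quadratic growth\\\midrule
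Momentum & \cite{wang} & noisy $G_\lambda$ & 2 & also weights $\Gamma_k$, triple sums\\
 & This work & true $G_\lambda$ & 1 & also one telescoping sum\\\bottomrule
\end{tabular}

\vspace{1mm}
{\footnotesize Both momentum proofs end by using nonexpansiveness to pass to the output sequence.}
\end{table}

\subsection{Related Work}

\textbf{Proofs for smooth objectives:} The variance recursion behind Lemma~\ref{lem:var} is from \cite{sarah,spider}, and summing it over whole epochs to allow a constant stepsize is the idea of \cite{wang}. Nguyen et al.\ \cite{nguyen} gave a one-stage proof for $h=0$. The analysis of PAGE \cite{page}, presented compactly in \cite{note,lodhi}, does the same for randomized refresh times. For $h=0$, our Lemma~\ref{lem:step} is \cite[Lemma 2]{page}.

\medskip\noindent
\textbf{Proofs for composite objectives:} Comparing the noisy proximal point with the exact one is an established idea \cite{xiao,reddi,li18}. In \cite{reddi,li18} the comparison passes through the value of $\Psi$ at the exact point, which costs further uses of smoothness. The one-step inequality of \cite{li18} has the descent coefficient $\frac1{3\eta}-L$, which is negative at $\eta=\frac1{2L}$. We never evaluate $\Psi$ at the exact point. The closest work is that of Li and Li \cite{li22}, who refined the analysis of \cite{li18} to allow larger stepsizes and obtained the optimal complexity for the recursive estimator. ProxSARAH \cite{pham} reaches that complexity with an extra averaging step.

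The model in Lemma~\ref{lem:step} is classical \cite{nesterov}. Its minimum value is the forward--backward envelope \cite{patrinos}, which is used to measure stationarity in \cite{karimi,fatkhullin}. Lemma~\ref{lem:step} is elementary, and we have not compared it line by line with the appendix of \cite{li22}. We therefore claim no priority for its statement. What we offer is the short derivation and the resulting proofs.

\medskip\noindent
\textbf{Proofs for momentum schemes:} Viewing a nonconvex momentum method as a perturbed gradient method is due to Ghadimi and Lan \cite{gl}, whose weights $\Gamma_k$ are used in \cite{wang,zhou}. We keep the viewpoint and drop the weights. Lemma~\ref{lem:gap} is an inequality of Hardy type, and proving such inequalities by telescoping goes back to Elliott \cite{elliott}.

\section{Prox-SpiderBoost for Nonconvex Composite Optimization}

\subsection{Preliminaries}

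Write $\E_i$ for the average over a uniform index $i$. In the online setting, $i$ is instead drawn from an arbitrary distribution, with $f=\E_i f_i$ and $\nabla f=\E_i\nabla f_i$.

\begin{assum}\label{as}
The function $h:\R^d\to\R\cup\{+\infty\}$ is proper, closed and convex, the gap $\Delta:=\Psi(x_0)-\inf\Psi$ is finite, and
\[
\E_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2\qquad\text{for all }x,y\in\R^d .
\]
In the online setting only, we also require $\E_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.
\end{assum}

The smoothness condition holds if every $\nabla f_i$ is $L$-Lipschitz, as assumed in \cite{wang}. By Jensen's inequality, it implies that $\nabla f$ is $L$-Lipschitz. A closed convex constraint can be included in $h$ as an indicator function. The proximal mapping and the generalized gradient are
\[
\prox_{\eta h}(x):=\arg\min_u\Big\{h(u)+\frac{\|u-x\|^2}{2\eta}\Big\},\qquad
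G_\eta(x):=\frac{x-\prox_{\eta h}(x-\eta\nabla f(x))}{\eta}.
\]
When $h=0$ we have $G_\eta=\nabla f$. We use the following textbook facts (see, e.g., \cite{beck}).

\begin{fact}\label{fact}
\emph{(a)} $f(u)\le f(x)+\inner{\nabla f(x)}{u-x}+\frac L2\|u-x\|^2$ for all $u,x$.

\noindent\emph{(b)} (Quadratic growth.) If $w$ minimizes a proper $\mu$-strongly convex function $\phi$, then $\phi(w)\le\phi(u)-\frac\mu2\|u-w\|^2$ for all $u$.

\noindent\emph{(c)} The mapping $\prox_{\eta h}$ is $1$-Lipschitz.
\end{fact}

\subsection{Prox-SpiderBoost and Oracle Complexity}

Along query points $z_0,z_1,\dots$, the estimator with epoch length and batch size $q$ is
\begin{align}
v_k=\begin{cases}\nabla f(z_k), & \mathrm{mod}(k,q)=0,\\[1mm]
v_{k-1}+\dfrac1q\displaystyle\sum_{i\in S_k}\big(\nabla f_i(z_k)-\nabla f_i(z_{k-1})\big), & \text{otherwise},\end{cases}\label{eq:v}
\end{align}
where $S_k$ consists of $q$ fresh independent samples. We call the first case a refresh. In the online setting, a refresh averages $B$ fresh sampled gradients at $z_k$. The mean-square error at a refresh is thus at most $\nu^2$, where $\nu^2:=0$ for finite sums and $\nu^2:=\sigma^2/B$ online.

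Prox-SpiderBoost \cite{wang} takes $z_k=x_k$ and iterates
\[
x_{k+1}=\prox_{\eta h}(x_k-\eta v_k),\qquad k=0,\dots,K-1 .
\]
It returns $x_\xi$, where $\xi$ is uniform on $\{0,\dots,K-1\}$ and independent of the samples. SpiderBoost is the case $h=0$.

\begin{theorem}[{\cite[Theorems 1, 2 and 6]{wang}}, with smaller constants]\label{thm:main}
Under Assumption~\ref{as}, Prox-SpiderBoost with $\eta=\frac1{2L}$ and any $q\ge1$ satisfies
\begin{align}
\E\|G_\eta(x_\xi)\|^2\le\frac{4L\Delta}{K}+\nu^2 .\label{eq:main}
\end{align}
In particular, $\E\|G_\eta(x_\xi)\|\le\epsilon$ in each of the following cases.
\begin{enumerate}
\item Finite sum: $q=\lceil\sqrt n\rceil$ and $K\ge4L\Delta\epsilon^{-2}$. The SFO complexity is $\cO(n+\sqrt n\,\epsilon^{-2})$.
\item Online: $B=\lceil c\sigma^2\epsilon^{-2}\rceil$ for a constant $c\ge2$, $q=\lceil\sqrt B\rceil$ and $K\ge8L\Delta\epsilon^{-2}$. The SFO complexity is $\cO(\epsilon^{-2}+\epsilon^{-3})$.
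\end{enumerate}
In both cases the PO complexity is $\cO(\epsilon^{-2})$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. For comparison, the proof in \cite{wang} gives $40L\Delta/K$ for finite sums and takes $c=24$ online.

\section{Prox-SpiderBoost with Momentum}

\subsection{The Algorithm}

Prox-SpiderBoost-M \cite{wang} sets $y_0=x_0$ and $\alpha_k=2/(\lceil k/q\rceil+1)$. For $k=0,\dots,K-1$ it computes
\begin{align}
\begin{aligned}
z_k&=(1-\alpha_{k+1})y_k+\alpha_{k+1}x_k,\\
x_{k+1}&=\prox_{\lambda_kh}(x_k-\lambda_kv_k),\\
y_{k+1}&=z_k+(\beta/\lambda_k)(x_{k+1}-x_k),
\end{aligned}\label{eq:mom}
\end{align}
where $v_k$ is the estimator \eqref{eq:v} along the points $z_k$. It returns $z_\xi$, with $\xi$ as before.

\subsection{Convergence and Complexity Analysis}

\begin{theorem}[{\cite[Theorem 3]{wang}}, with an explicit constant]\label{thm:mom}
Under Assumption~\ref{as}, run Prox-SpiderBoost-M on the finite-sum problem \emph{(Q)} with $q=\lceil\sqrt n\rceil$, $\beta=\frac1{8L}$ and any stepsizes $\lambda_k\in[\beta,(1+\alpha_k)\beta]$. Then
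\[
\E\|G_{\lambda_\xi}(z_\xi)\|^2\le\frac{1600L\Delta}{K}.
\]
Hence $\E\|G_{\lambda_\xi}(z_\xi)\|\le\epsilon$ is reached with $\cO(n+\sqrt n\,\epsilon^{-2})$ SFO calls and $\cO(\epsilon^{-2})$ PO calls.
\end{theorem}

The proof is in Appendix~\ref{app:mom}. All it needs from the momentum schedule is
\begin{align}
\alpha_0=2,\qquad 0<\alpha_{k+1}\le1,\qquad \frac1{\alpha_{k+1}}\le\frac1{\alpha_k}+\frac12\qquad(k\ge0),\label{eq:alpha}
\end{align}
so it also covers the schedule $\alpha_k=2/(k+1)$ of \cite{zhou}.

Dropping the weights also repairs a gap. The proof in \cite{wang} defines $\Gamma_1=1$ and $\Gamma_k=(1-\alpha_k)\Gamma_{k-1}$, divides by $\Gamma_k$, and uses the formula $\Gamma_k=2/\big(\lceil k/q\rceil(\lceil k/q\rceil+1)\big)$. For $q\ge2$ we have $\alpha_2=1$, so the recursion gives $\Gamma_2=0$ while the formula gives $1$. Theorem~\ref{thm:mom} shows that the stated result is nevertheless correct.

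\section{Conclusion}

The guarantees for SpiderBoost follow from two estimates. A proximal step decreases the objective by multiples of the squared generalized gradient and the squared step length, less a multiple of the squared gradient error. The total squared error is in turn paid for by the total squared step length. A convex regularizer changes neither estimate, and momentum changes only the constant in the second.

\newpage
\appendix
\noindent{\Large\textbf{Technical Proofs}}

\medskip\noindent
Throughout, $s_k:=x_{k+1}-x_k$. For finite sums, every random vector below takes finitely many values. Online, each is square integrable, by induction from Assumption~\ref{as} and Fact~\ref{fact}(c).

\section{Analysis of Prox-SpiderBoost (Proof of Theorem~\ref{thm:main})}\label{app:main}

\begin{lemma}\label{lem:step}
Let $h(x)<\infty$, $v\in\R^d$, $\eta>0$ and $x^+=\prox_{\eta h}(x-\eta v)$. With $e:=v-\nabla f(x)$,
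\[
\Psi(x^+)+\Big(\frac1{2\eta}-\frac L2\Big)\|x^+-x\|^2\le\Psi(x)-\frac\eta2\|G_\eta(x)\|^2+\frac\eta2\|e\|^2 .
\]
\end{lemma}

\begin{proof}
The model
\[
m(u):=f(x)+\inner{\nabla f(x)}{u-x}+\frac1{2\eta}\|u-x\|^2+h(u)
\]
is $\frac1\eta$-strongly convex, and $m(x)=\Psi(x)$. By the definition of the proximal mapping, $p:=x-\eta G_\eta(x)$ minimizes $m$ and $x^+$ minimizes $m+\inner{e}{\cdot}$. Hence
\[
\Psi(x^+)+\Big(\frac1{2\eta}-\frac L2\Big)\|x^+-x\|^2
\overset{(i)}{\le}m(x^+)
\overset{(ii)}{\le}m(p)+\frac\eta2\|e\|^2
\overset{(iii)}{\le}m(x)-\frac\eta2\|G_\eta(x)\|^2+\frac\eta2\|e\|^2 .
\]
Here (i) is Fact~\ref{fact}(a). Step (ii) is quadratic growth of $m+\inner{e}{\cdot}$, which gives $m(x^+)-m(p)\le\inner{e}{p-x^+}-\frac1{2\eta}\|p-x^+\|^2\le\frac\eta2\|e\|^2$. Step (iii) is quadratic growth of $m$.
\end{proof}

\begin{lemma}\label{lem:var}
Suppose each $z_k$ is determined by the samples drawn before iteration $k$. Then the errors $\delta_k:=v_k-\nabla f(z_k)$ of the estimator \eqref{eq:v} satisfy
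\[
\sum_{k=0}^{K-1}\E\|\delta_k\|^2\le K\nu^2+L^2\sum_{k=1}^{K-1}\E\|z_k-z_{k-1}\|^2 .
\]
\end{lemma}

\begin{proof}
At a refresh, $\E\|\delta_k\|^2\le\nu^2$. At any other $k$, conditionally on the past, $\delta_k-\delta_{k-1}$ is the average of $q$ independent centered copies of $\nabla f_i(z_k)-\nabla f_i(z_{k-1})$. Variances therefore add:
\[
\E\|\delta_k\|^2\le\E\|\delta_{k-1}\|^2+\frac{L^2}{q}\E\|z_k-z_{k-1}\|^2 .
\]
Each such increment lasts only until the next refresh, so it is counted fewer than $q$ times in the sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\eta=\frac1{2L}$ and $z_k=x_k$, Lemma~\ref{lem:step} reads
\[
\|G_\eta(x_k)\|^2\le4L\big(\Psi(x_k)-\Psi(x_{k+1})\big)+\big(\|\delta_k\|^2-2L^2\|s_k\|^2\big).
\]
Sum over $k<K$ and take expectations. The first term contributes at most $4L\Delta$, and by Lemma~\ref{lem:var} the second contributes at most $K\nu^2$. Dividing by $K$ proves \eqref{eq:main}.

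In both listed cases the right side of \eqref{eq:main} is at most $\epsilon^2$, so $\E\|G_\eta(x_\xi)\|\le\epsilon$ by Jensen's inequality. Put $B=n$ for finite sums. The run makes $K$ PO calls and at most $B\lceil K/q\rceil+2qK\le B+5\sqrt B\,K$ SFO calls. The smallest admissible $K$ gives the stated complexities.
\end{proof}

\section{Analysis of Prox-SpiderBoost-M (Proof of Theorem~\ref{thm:mom})}\label{app:mom}

\begin{lemma}\label{lem:gap}
On every run of \eqref{eq:mom} with $\lambda_k\in[\beta,(1+\alpha_k)\beta]$, the gaps $d_k:=x_k-y_k$ satisfy
\[
\sum_{k=0}^{K-1}\|d_k\|^2\le2\sum_{k=0}^{K-1}\|s_k\|^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:mom}, $d_{k+1}=(1-\alpha_{k+1})d_k+(1-\beta/\lambda_k)s_k$. By \eqref{eq:alpha}, $0\le1-\beta/\lambda_k\le(1+1/\alpha_k)^{-1}\le\alpha_{k+1}$. Convexity of the square then gives $\|d_{k+1}\|^2\le(1-\alpha_{k+1})\|d_k\|^2+\alpha_{k+1}\|s_k\|^2$. Divide by $\alpha_{k+1}$ and use \eqref{eq:alpha} again:
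\[
\frac{\|d_{k+1}\|^2}{\alpha_{k+1}}\le\frac{\|d_k\|^2}{\alpha_k}-\frac12\|d_k\|^2+\|s_k\|^2 .
\]
Summing over $k<K$ proves the claim, since $d_0=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mom}]
For a random sequence $a=(a_k)$, write $\rms{a}:=(\frac1K\sum_{k<K}\E\|a_k\|^2)^{1/2}$. This is the $L^2$ norm of $a_\xi$, so it obeys the triangle inequality. Put $e_k:=v_k-\nabla f(x_k)$ and $g_k:=G_{\lambda_k}(x_k)$.

We first bound the error. Since $z_k$ lies on the segment from $y_k$ to $x_k$, Lemma~\ref{lem:gap} gives
\begin{align}
\rms{z-y}^2+\rms{z-x}^2\le\rms{d}^2\le2\rms{s}^2 .\label{eq:seg}
\end{align}
Consequently,
\begin{align}
\rms{e}\overset{(i)}{\le}\rms{\delta}+L\rms{z-x}
\overset{(ii)}{\le}L\big(\rms{s}+\rms{z-y}+\rms{z-x}\big)
\overset{(iii)}{\le}3L\rms{s}.\label{eq:err}
\end{align}
Here (i) holds because $\nabla f$ is $L$-Lipschitz. Step (ii) is Lemma~\ref{lem:var} with $\nu=0$, together with $z_k-z_{k-1}=(\beta/\lambda_{k-1})s_{k-1}+(z_k-y_k)$ and $\beta\le\lambda_{k-1}$. Step (iii) is the Cauchy--Schwarz inequality and \eqref{eq:seg}.

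Next we apply Lemma~\ref{lem:step} with $\eta=\lambda_k$. Multiplied by $16L$, and with $t:=8L\lambda_k$, it reads
\begin{align}
t\|g_k\|^2+\Big(\frac{64}t-8\Big)L^2\|s_k\|^2\le16L\big(\Psi(x_k)-\Psi(x_{k+1})\big)+t\|e_k\|^2 .\label{eq:t}
\end{align}
For $k\ge1$ we have $t\in[1,2]$, and so
\begin{align}
\|g_k\|^2+24L^2\|s_k\|^2\le16L\big(\Psi(x_k)-\Psi(x_{k+1})\big)+2\|e_k\|^2 .\label{eq:uni}
\end{align}
This also holds for $k=0$, where $t\in[1,3]$. Indeed, $z_0=x_0$ gives $e_0=0$ and $s_0=-\lambda_0g_0$, so the left side of \eqref{eq:t} exceeds that of \eqref{eq:uni} by $\big(1-\frac12(t-2)^2\big)\|g_0\|^2\ge0$. Averaging \eqref{eq:uni} over $k<K$, taking expectations and inserting \eqref{eq:err}, we obtain
\begin{align}
\rms{g}^2+6L^2\rms{s}^2\le\frac{16L\Delta}{K}.\label{eq:x}
\end{align}

Finally we pass from $x_k$ to $z_k$. By Fact~\ref{fact}(c), $G_{\lambda_k}$ is Lipschitz with constant $2/\lambda_k+L\le17L$. Using \eqref{eq:seg}, the Cauchy--Schwarz inequality and \eqref{eq:x} in turn,
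\[
\E\|G_{\lambda_\xi}(z_\xi)\|^2\le\big(\rms{g}+17\sqrt2\,L\rms{s}\big)^2
\le\Big(1+\frac{578}6\Big)\big(\rms{g}^2+6L^2\rms{s}^2\big)\le\frac{1600L\Delta}{K}.
\]
Jensen's inequality and the oracle count of Appendix~\ref{app:main}, with $K=\lceil1600L\Delta\epsilon^{-2}\rceil$, give the remaining claims.
\end{proof}

\end{document}
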